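# A Sharp Threshold for Penalty Run-Away in Feasible Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

The feasible SQP algorithm of Lawrence and Tits (*Optim. Methods Softw.*, vol. 6, pp. 265–282, 1996) increases its penalty parameter $c$ only when the SQP direction $d^0$ and its product with the Hessian estimate $H$ are both $O(1/c)$. We determine how far this safeguard can be relaxed. We use the search arc of their implementation and consider all tests $\|d^0\|\le a(c)$, $\|Hd^0\|\le b(c)$ with $a$ nondecreasing and $b(c)/c$ nonincreasing. For problems that satisfy a constraint qualification and have locally Lipschitz gradients, such a test keeps $c$ bounded along every bounded sequence of iterates if and only if $b(c)=o(c)$ and $\int^\infty c^{-1}a(c)^{-22/5}\,dc=\infty$. The bound on $\|d^0\|$ may therefore grow like $(\log c)^{5/22}$, but like no higher power of $\log c$. If the gradients are merely continuous, the integral condition is replaced by boundedness of $a$. We also give a problem with quadratic data in two variables on which the unsafeguarded algorithm, with $H=I$ and a large initial $c$, converges to infeasible points from an open set of starting points.

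KEY WORDS: Constrained optimization, exact penalty function, penalty parameter update, sequential quadratic programming, counterexamples

## 1 INTRODUCTION

**Notation.** Inner products and norms are Euclidean. A superscript $j$ selects a component of a vector, and a subscript $k$ counts iterations. When a single iteration is discussed, we drop $k$ and mark updated quantities with the subscript $+$. The letters $C$ and $\theta$ denote positive constants, respectively large and small, that may change from line to line.

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_j(x)=0,\ j=1,\dots,m_e,\qquad g_j(x)\le0,\ j=1,\dots,m_i, \tag{P}$$

where $m_e\ge1$ and all functions are continuously differentiable. Mayne and Polak [4] showed how to solve it with a method whose iterates are feasible. One relaxes each equality to $f_j(x)\le0$ and minimizes

$$\phi_c(x)=f_0(x)+c\,v(x),\qquad v(x)=-\sum_{j=1}^{m_e}f_j(x),$$

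raising $c$ until it dominates the multipliers of the equality constraints.

Lawrence and Tits [3] combined this scheme with the feasible sequential quadratic programming (SQP) method of Panier and Tits [5]. They estimate the equality multipliers from the multipliers of the quadratic program (QP) that defines the SQP direction $d^0$. That QP depends on $c$, so one increase of $c$ might provoke the next. To exclude such a "run-away", they permit an increase only when

$$c\max\{\|d^0\|,\|Hd^0\|\}<M, \tag{1}$$

where $H$ is the Hessian estimate and $M$ is a constant.

This safeguard has a price. Suppose we minimize $8x$ subject to $x=0$ and $x\le1$, with $H=1$ and the default values $c_0=2$, $M=10$ of [3]. Then $d^0=-6$ at every iteration, (1) never holds, and the iterates tend to $-\infty$. Without (1), the first update gives the adequate value $c=9$. It is thus natural to ask for the weakest safeguard that works.

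Later methods also guard against run-away. The interior-point method of Tits, Wächter, Bakhtiari, Urban and Lawrence [8] uses a fixed bound on the step together with conditions on the multiplier estimates. It also weakens the constraint qualification of [3]. For convex quadratic programs, Laiu and Tits [2] require certain optimality residuals to stay bounded. We know of no published example of run-away for the update of [3], and of no result for it that lets the bound on the step grow with $c$.

Here we replace (1) by

$$\|d^0\|\le a(c)\quad\text{and}\quad\|Hd^0\|\le b(c), \tag{2}$$

where $a,b:(0,\infty)\to(0,\infty]$, $a$ is nondecreasing, and $b(c)/c$ is nonincreasing. We keep the single penalty parameter analyzed in [3] and the search arc specified in [3, Section 4]. That arc involves two exponents, $\kappa=2.1$ and $\tau=2.5$. We set $q=4+\tau-\kappa$, which is $22/5$ for these values.

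Our main result, Theorem 4.6, concerns problems that satisfy a constraint qualification and have locally Lipschitz gradients. Test (2) rules out run-away along all bounded sequences of iterates if and only if $b(c)=o(c)$ and

$$\int_1^\infty\frac{dc}{c\,a(c)^{q}}=\infty. \tag{3}$$

The answer is the same for $C^\infty$ problems. For $C^1$ problems, the setting of the global analysis in [3], condition (3) is replaced by boundedness of $a$.

The proof in [3] passes to the limit in the optimality conditions of the QP and needs $d^0\to0$. We show instead that each late increase of $c$ comes with a decrease of order at least $(1+\|d^0\|)^{-q}$ in a nonnegative merit function. Divergent-series conditions of this general kind are familiar from Powell's analysis of trust region methods with unbounded Hessian estimates [7]. For the converse, we build a problem in which redundant constraints make the linearized feasible set a thin wedge, so that the decrease is no larger than this estimate. Our simpler quadratic example uses the stalling of Newton steps near a singular Jacobian, a mechanism due to Powell [6] and studied in [1]. A related failure of interior-point methods appears in [9].

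Section 2 states the algorithm and the assumptions. Section 3 proves convergence under the relaxed test. Section 4 contains the examples and the main theorem, and Section 5 discusses the scope of the results.

## 2 ALGORITHM

Let $\mathcal H$ be the list of constraint functions $f_1,\dots,f_{m_e},g_1,\dots,g_{m_i}$. Let $\Omega$ be the feasible set of (P), and let
$$\tilde\Omega=\{x\mid h(x)\le0\text{ for all }h\in\mathcal H\}.$$
At the current iterate $x$, write $\ell_h(d)=h(x)+\langle\nabla h(x),d\rangle$. Our positive results use the following constraint qualification, modeled on that of [8].

**Assumption 1.** At every $x\in\tilde\Omega$:

(i) the gradients of the constraints that vanish at $x$ are linearly independent, and so are $\nabla f_1(x),\dots,\nabla f_{m_e}(x)$;

(ii) if $x\notin\Omega$, then $x$ is not a Karush–Kuhn–Tucker (KKT) point for the minimization of $v$ over $\tilde\Omega$.

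All our examples satisfy the stronger hypothesis of [3].

**Assumption 1′.** At every $x\in\tilde\Omega$, the vectors $\nabla f_1(x),\dots,\nabla f_{m_e}(x)$, together with those $\nabla g_j(x)$ for which $g_j(x)=0$, are linearly independent.

To see that this implies (ii), note that it forces the multiplier of each $f_j$ at a KKT point of $v$ to equal $1$. Hence each $f_j$ vanishes there.

**Algorithm 1.**

*Parameters.* $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\delta>1$, $\gamma>0$, $\eta>0$, $2\le\kappa<\tau$, and the functions $a,b$.

*Data.* $x_0\in\tilde\Omega$, $c_0>0$, and a symmetric positive definite $H_0$.

*Step 1. Search arc.*

i. Compute the minimizer $d^0$ of $\frac12\langle d,Hd\rangle+\langle\nabla\phi_c(x),d\rangle$ subject to $\ell_h(d)\le0$, $h\in\mathcal H$. Let $\psi^j$ and $\lambda^j$ be multipliers for the linearizations of $f_j$ and $g_j$. Stop if $d^0=0$ and $v(x)=0$.

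ii. Compute the minimizer $(d^1,\zeta)$ of $\frac\eta2\|d^1-d^0\|^2-\zeta$ subject to
$$\langle\nabla\phi_c(x),d^1\rangle\le-\zeta,\qquad \ell_h(d^1)\le-\zeta,\quad h\in\mathcal H.$$

iii. Set $d=(1-\rho)d^0+\rho d^1$, where
$$\rho=\frac{\|d^0\|^\kappa}{\|d^0\|^\kappa+\max\{1/2,\|d^1\|^\tau\}}.$$

iv. Compute the minimizer $\tilde d$ of $\frac12\langle d+\tilde d,H(d+\tilde d)\rangle+\langle\nabla\phi_c(x),d+\tilde d\rangle$ subject to
$$h(x+d)+\langle\nabla h(x),\tilde d\rangle\le-\min\{0.01\|d\|,\|d\|^\tau\},\quad h\in\mathcal H.$$
If there is no solution, or if $\|\tilde d\|>\|d\|$, set $\tilde d=0$.

*Step 2. Arc search.* Take the first $t\in\{1,\beta,\beta^2,\dots\}$ for which $x_+=x+td+t^2\tilde d$ lies in $\tilde\Omega$ and satisfies
$$\phi_c(x_+)\le\phi_c(x)+\alpha t\langle\nabla\phi_c(x),d\rangle.$$

*Step 3. Updates.*

i. Let $\bar\mu$ minimize $\big\|\nabla f_0(x_+)+\sum_j\lambda^j\nabla g_j(x_+)+\sum_j\bar\mu^j\nabla f_j(x_+)\big\|$.

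ii. If $c+\min_j\bar\mu^j<\gamma$ and (2) holds, set $c_+=\max\{\gamma-\min_j\bar\mu^j,\ \delta c\}$. Otherwise set $c_+=c$.

iii. Choose a symmetric positive definite $H_+$ and return to Step 1. □

Apart from (2), this is Algorithm 1 of [3] with the directions given in Section 4 of that paper. As in that algorithm, affine constraints receive no special treatment. We also retain the hypothesis of [3] on the Hessian estimates.

**Assumption 2.** If $\{c_k\}$ is bounded, the eigenvalues of all the $H_k$ lie in a fixed interval $[\sigma_1,\sigma_2]\subset(0,\infty)$.

We call the pair $(a,b)$ *safe* for a class of problems if, under Assumptions 1 and 2, every run with bounded $\{x_k\}$ on a problem of that class increases $c_k$ only finitely often.

Three elementary facts will be used throughout. Write $\nu_h$ for the multiplier of $\ell_h$ in Step 1(i), so that
$$Hd^0+\nabla\phi_c(x)+\sum_h\nu_h\nabla h(x)=0,\qquad \nu_h\ge0,\qquad \nu_h\ell_h(d^0)=0. \tag{4}$$
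First, the inner product of (4) with $d^0$ gives
$$\Delta:=-\langle\nabla\phi_c(x),d^0\rangle=\langle d^0,Hd^0\rangle+\sum_h\nu_h|h(x)|. \tag{5}$$
Second, $(d^0,0)$ is therefore feasible in Step 1(ii), so
$$\tfrac\eta2\|d^1-d^0\|^2\le\zeta. \tag{6}$$
In particular, $\ell_h(d)\le-\rho\zeta\le0$ and $\langle\nabla\phi_c(x),d\rangle\le-(1-\rho)\Delta\le0$. Third, if $\ell_h(d^0)=0$ for some $h$, then $\zeta\le\|\nabla h(x)\|\,\|d^1-d^0\|$, and (6) yields
$$\|d^1-d^0\|\le2\|\nabla h(x)\|/\eta. \tag{7}$$

## 3 CONVERGENCE ANALYSIS

Assumptions 1 and 2 are in force in this section. Let $S\subset\tilde\Omega$ be compact. Consider an iteration with $x\in S$ and $c\ge c_0$, and put $R=1+\|d^0\|$. Constants may depend on the problem, the parameters, $S$ and $c_0$, but not on $x$, $c$ or $H$. For instance, $\|\nabla\phi_c(x)\|\le Cc$.

By Assumption 1(i) and compactness, there is $\epsilon_0>0$ such that every $x\in S$ admits a vector $p$ with
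$$\|p\|\le1,\qquad \ell_h(p)\le-\epsilon_0\quad\text{for all }h\in\mathcal H. \tag{8}$$

LEMMA 3.1. *We have $\sum_h\nu_h\le C(c+\|Hd^0\|+\Delta)$ and $\|d^1-d^0\|\le C\sqrt R$.*

*Proof.* The inner product of (4) with $p$ gives
$$\epsilon_0\sum_h\nu_h\le\|Hd^0\|+Cc+\sum_h\nu_h|h(x)|.$$
By (5), the last sum is at most $\Delta$. For the second bound, combine (6) with $\zeta\le-\ell_{f_1}(d^1)\le C(R+\|d^1-d^0\|)$. □

The next lemma is the source of the exponent $q$.

LEMMA 3.2. *Let $\epsilon>0$. Suppose that the gradients are locally Lipschitz, or else that $R$ is restricted to a bounded range. There is $\theta>0$ such that $\Delta\ge\epsilon c$ implies*
$$\phi_c(x)-\phi_c(x_+)\ge\theta\,\Delta\,R^{-q}.$$

*Proof.* Since $\epsilon c\le\Delta\le Cc\|d^0\|$, we have $\|d^0\|\ge\theta R$. By Lemma 3.1, $\max\{1/2,\|d^1\|^\tau\}$ lies between $\theta R^\tau$ and $CR^\tau$. Hence
$$\rho\ge\theta R^{\kappa-\tau},\qquad1-\rho\ge\theta,\qquad\|\tilde d\|\le\|d\|\le CR.$$

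To bound $\zeta$ from below, let $s=s_0/R^2$ with $s_0$ a small constant, and let $d'=(1-s)d^0+sp$. Then $\ell_h(d')\le-s\epsilon_0$ for all $h$, and
$$\langle\nabla\phi_c(x),d'\rangle\le-c\big((1-s)\epsilon-Cs\big)\le-s\epsilon_0.$$
Thus $(d',s\epsilon_0)$ is feasible in Step 1(ii). Its objective value is at most $\frac\eta2s^2R^2-s\epsilon_0\le-s\epsilon_0/2$. It follows that $\zeta\ge\theta R^{-2}$, and so
$$\ell_h(d)\le-\rho\zeta\le-\theta R^{2-q},\qquad\langle\nabla\phi_c(x),d\rangle\le-\theta\Delta.$$

For $t\le1/R$, the points $x(t)=x+td+t^2\tilde d$ lie in a fixed bounded set. With Lipschitz gradients we obtain
$$h(x(t))\le(1-t)h(x)+t\ell_h(d)+Ct^2R^2,$$
$$\phi_c(x(t))\le\phi_c(x)+t\langle\nabla\phi_c(x),d\rangle+c\,Ct^2R^2.$$
Every $t\le\theta R^{-q}$ therefore passes the tests of Step 2. If $R$ is bounded and the gradients are only continuous, the same holds with $Ct^2R^2$ replaced by a term that is uniformly $o(t)$. In either case the accepted step is at least $\beta\theta R^{-q}$, and the descent test gives the claim. □

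Taking $S=\{x\}$ in this proof shows that, whenever $d^0\ne0$, we have $\zeta>0$ and Step 2 terminates. If $d^0=0$, then $x_+=x$. The algorithm is thus well defined, and by (4) it can stop only at a KKT point of (P).

For infinite runs we use two conditions.

**(A)** Either $a$ is bounded, or the gradients are locally Lipschitz and (3) holds.

**(B)** Either $b(c)/c\to0$ as $c\to\infty$, or $\|H_k\|/c_k$ is bounded.

LEMMA 3.3. *If (A) and (B) hold and $\{x_k\}$ is bounded, then $\{c_k\}$ is eventually constant.*

*Proof.* Let $S$ be the closure of $\{x_k\}$. Suppose that $\mathcal K=\{k\mid c_{k+1}>c_k\}$ is infinite, so that $c_k\to\infty$. By (5), $\|Hd^0\|^2\le\|H\|\Delta$. Hence either alternative in (B) gives
$$\|H_kd_k^0\|\le o(c_k)+C\sqrt{c_k\Delta_k},\qquad k\in\mathcal K. \tag{9}$$
Since the $\nabla f_j$ are linearly independent on $S$, we also have
$$\|\bar\mu_k\|\le C(1+\|\lambda_k\|). \tag{10}$$

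We claim that, for some $\epsilon>0$, $\Delta_k\ge\epsilon c_k$ for all large $k\in\mathcal K$. Otherwise $\Delta_k/c_k\to0$ along a subsequence of $\mathcal K$. Along it, $H_kd^0_k/c_k\to0$ by (9), and $\nu_k/c_k$ is bounded by Lemma 3.1. Pass to a further subsequence on which $x_k\to x^*$ and $\nu_k/c_k\to\nu^*$. Dividing (4) and (5) by $c_k$ gives, in the limit,
$$\nabla v(x^*)+\sum_h\nu^*_h\nabla h(x^*)=0,\qquad\nu_h^*h(x^*)=0.$$
By Assumption 1(ii), $x^*\in\Omega$. Assumption 1(i) then shows that $\nu^*_{g_j}=0$ for every $j$. Thus $\lambda_k=o(c_k)$, and $\bar\mu_k=o(c_k)$ by (10). This contradicts $c_k+\min_j\bar\mu_k^j<\gamma$ and proves the claim.

The claim, (9), (10) and Lemma 3.1 show that $c_{k+1}\le C\Delta_k$ for large $k\in\mathcal K$. Now put
$$E_k=\frac{f_0(x_k)-\min_Sf_0}{c_k}+v(x_k)\ge0.$$
Because $c_k$ is nondecreasing, for every $k$ we have
$$E_k-E_{k+1}\ge\frac{\phi_{c_k}(x_k)-\phi_{c_k}(x_{k+1})}{c_k}\ge0. \tag{11}$$
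For large $k\in\mathcal K$, Lemma 3.2 applies with $R_k\le1+a(c_k)\le Ca(c_k)$. Using the monotonicity of $a$, we get
$$E_k-E_{k+1}\ \ge\ \theta\,\frac{\Delta_k}{c_k}\,a(c_k)^{-q}\ \ge\ \theta\,\frac{c_{k+1}}{c_k}\,a(c_k)^{-q}\ \ge\ \theta\int_{c_k}^{c_{k+1}}\frac{dc}{c\,a(c)^q}.$$
The left sides have a finite sum, and the intervals of integration cover a half-line. This contradicts (3), which holds under either alternative in (A). □

THEOREM 3.4. *Under Assumptions 1 and 2 and conditions (A) and (B), every accumulation point of a bounded infinite sequence generated by Algorithm 1 is a KKT point of (P).*

*Proof.* By Lemma 3.3, $c_k$ eventually equals a constant $c$. Since $\sigma_1\|d_k^0\|^2\le\Delta_k\le C\|d_k^0\|$, the directions $d^0_k$ are bounded. The values $\phi_c(x_k)$ are eventually nonincreasing and are bounded below, so Lemma 3.2 gives $\Delta_k\to0$. Thus $d_k^0\to0$ and $H_kd_k^0\to0$. By Lemma 3.1, $d_k^1$ and the multipliers are bounded. As $\rho_k\to0$, it follows that $x_{k+1}-x_k\to0$.

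Let $x^*$ be an accumulation point, and take a subsequence on which $(x_k,\psi_k,\lambda_k)\to(x^*,\psi^*,\lambda^*)$. By (4) and (5),
$$\nabla f_0(x^*)+\sum_j(\psi^{*,j}-c)\nabla f_j(x^*)+\sum_j\lambda^{*,j}\nabla g_j(x^*)=0,$$
with $\psi^{*,j}f_j(x^*)=0$ and $\lambda^{*,j}g_j(x^*)=0$. Continuity of the least squares solution gives $c+\bar\mu_k^j\to\psi^{*,j}$ on this subsequence.

Test (2) holds for large $k$, and yet $c$ is not increased. Hence $\psi^{*,j}\ge\gamma$ for every $j$, so every $f_j(x^*)$ vanishes. □

REMARK 3.1. These proofs remain valid if $a$ and $b$ are replaced by smaller positive functions, monotone or not. They therefore cover the original test (1).

REMARK 3.2. It is suggested in [3, Remark 3.2] that simple bounds be used to keep the iterates bounded. This is incompatible with Assumption 1′. If $\tilde\Omega$ were compact, the KKT conditions at a maximizer of $v$ would read $\sum_j(1+\psi^j)\nabla f_j+\sum_j\lambda^j\nabla g_j=0$, with $\psi\ge0$ and only active $g_j$ present. Assumption 1 does allow a compact $\tilde\Omega$.

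## 4 EXAMPLES AND SHARPNESS

We say that a run *fails* if $c_k\to\infty$ and $x_k$ converges to a point outside $\Omega$. Under Assumption 1′, such a limit is not even stationary for the infeasibility $v$ on $\tilde\Omega$.

We begin with an explicit example. For $x=(u,z)$, let
$$f_0=u^2,\qquad f_1=z-1-u^2,\qquad g_1=z-z^2-\tfrac12-0.99u^2. \tag{12}$$
Since $g_1\le-1/4$ everywhere, Assumption 1′ holds. The solution is $(0,1)$.

PROPOSITION 4.1. *Let $\alpha=0.1$, $\beta=0.5$, $\delta=2$ and $H_k=I$. Suppose that $a(c),b(c)\ge2\sqrt c$, as is the case when the safeguard is removed. There is $\epsilon>0$ such that every run on (12) with $|u_0|,|z_0|<\epsilon$ and $c_0u_0^2>625$ fails.*

*Proof.* Consider an iteration with $P:=cu^2\ge625$. Here $o(1)$ refers to $x\to0$, uniformly in such $c$.

Write a direction as $(-\xi/u,Z)$. The line $\ell_{g_1}=0$ is given by $Z=\frac12+o(1)-(1.98+o(1))\xi$. On it, the constraint $\ell_{f_1}\le0$ reads $\xi\le25+o(1)$, and the QP objective is least at $\xi=(1+o(1))P/50$. The best feasible point of the line thus has
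$$\xi=(1+o(1))\min\{P/50,\,25\}.$$
Its multiplier $\psi$ is nonnegative, and vanishes if $P\le1000$. The stationarity equations are
$$c-Z=\psi+(1-2z)\lambda,\qquad(0.02-4z)\lambda=\xi/u^2-2-2Z.$$
They give $\lambda>0$, so this point is $d^0$. Since $1/|u|\le\sqrt c/25$, test (2) holds. By (7), $d^1-d^0$ is bounded. Hence $\rho=o(1)$ and $d=d^0+o(1)$.

At $x+d$, both constraints are below $-100/u^2$, whereas $\|d\|=O(1/|u|)$. If the solution of Step 1(iv) had $\|\tilde d\|\le\|d\|$, both of its constraints would be slack. Then $d+\tilde d=-\nabla\phi_c(x)$, which is impossible because this vector has norm at least $625/u^2$. Thus $\tilde d=0$.

The constraints are concave, so only the descent test restricts $t$. That test reads
$$t\xi^2/u^2\le0.9\,(0.5+0.02\xi)+o(1).$$
The accepted $t$ is within a factor $2$ of the largest value allowed, and $\xi\in[12.5-o(1),25+o(1)]$. Consequently
$$0.945\le u_+/u\le0.983,\qquad0.03u^2\le z-z_+\le0.11u^2. \tag{13}$$

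Suppose that $P\le1000$. Then $(1-2z)\lambda=c-Z$ and $\lambda u^2=P+o(1)$. From
$$-\bar\mu=\frac{(1-2z_+)\lambda+(3.96\lambda-4)u_+^2}{1+4u_+^2}$$
we obtain
$$c+\bar\mu=Z-2\lambda(z-z_+)+0.04\,cu_+^2+o(1)\le Z-0.02P+o(1)<0.$$
So $c_+\ge2c$, and $P_+\ge P$. If instead $P>1000$, then $P_+\ge0.945^2P>625$.

By induction, $P_k\ge625$ and (13) hold at every iteration, since $|u_k|$ decreases and $z_k$ moves by at most $4u_0^2$ in total. Thus $u_k\to0$, $c_k\ge625/u_k^2\to\infty$, and $x_k$ converges to a point where $f_1$ is close to $-1$. □

From here on, the parameters of Algorithm 1 are arbitrary. We first show that the condition on $b$ cannot be weakened.

PROPOSITION 4.2. *If $b(c)/c\not\to0$, there is a failing run, with suitably chosen $H_k$, on a problem with affine data that satisfies Assumption 1′.*

*Proof.* We have $b(c)\ge\epsilon c$ for some $\epsilon\in(0,1]$. For $x=(u,z)$, take $f_0=0$, $f_1=z-1$ and $g_1=z+\epsilon u$. Let $x$ be near the origin, with $s=-g_1(x)>0$.

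Put $d^0=(-s,(1+\epsilon)s)$. Its inner product with $(-\epsilon c,0)$ is positive, so some symmetric positive definite $H$ satisfies $Hd^0=(-\epsilon c,0)$. With this $H$, the vector $d^0$ solves the QP, with $\psi=0$ and $\lambda=c$. Then $\bar\mu=-c$. Test (2) holds if $3s\le a(c_0)$, and so $c$ is increased.

By (7), $d=d^0+O(s^2)$. Hence $0<-g_1(x+d)=O(s^2)$. If $\tilde d\ne0$, the constraint for $f_1$ in Step 1(iv) is slack. The constraint for $g_1$ is then tight. Indeed, otherwise the unconstrained minimizer of the QP objective would be feasible in Step 1(i), contrary to $\lambda>0$. In all cases, therefore, $0<-g_1(x+d+\tilde d)=O(s^2)$.

The point $x_+$ is the convex combination of $x$, $x+d$ and $x+d+\tilde d$ with weights $1-t$, $t-t^2$ and $t^2$. For small $s$ it follows that
$$0<s_+\le(1-t/2)s,\qquad\|x_+-x\|\le8ts\le16(s-s_+).$$
Starting from $(0,-s_0)$ with $s_0$ small, the iterates converge to a point within $17s_0$ of the origin, and $c$ increases at every iteration. □

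The remaining examples concern $a$ and share some notation. We number the iterations from a large index $k_0$ and arrange that $c_k=\delta^k$. Put
$$a_k=\min\{a(\delta^k),\,k\log\delta\},\qquad H_k=\min\{1,\,b(\delta^k)/a_k\}\,I. \tag{14}$$
Then $\|d_k^0\|\le a_k$ implies (2). Note that $H_k=I$ whenever $b\ge a$. Within one iteration we write $H=\sigma I$, where $0<\sigma\le1$.

Let $r=\min\{\gamma,1\}/8$. Fix a $C^\infty$ function $\Gamma:\mathbb R\to(-\infty,0)$ with $\Gamma(s)=s$ for $s\le-r/2$. A constraint of the form $\Gamma(\cdot)\le0$ is redundant and never affects the arc search, but its linearization enters the QPs. Fix also a $C^\infty$ function $\chi$ that is supported in $[-1,1]$ and equals $1$ near $0$.

PROPOSITION 4.3. *If $a$ is unbounded, there is a failing run, with $H_k$ as in (14), on a $C^1$ problem in two variables that satisfies Assumption 1′.*

*Proof.* Let $\beta_1=(1-\sqrt\beta)/2$. Since $a_k\uparrow\infty$, there is a convex $C^1$ function $\Psi$ that vanishes on $(-\infty,0]$ and satisfies $\Psi'(\beta_1^{k+1}/2)=2a_k^{-1/2}$ for all $k\ge1$. Then
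$$\Psi(u)\ge u\,a_k^{-1/2}\quad\text{whenever }u\ge\beta_1^{k+1}. \tag{15}$$
Take
$$f_0=0,\qquad f_1=z-1-\Psi(u),\qquad g_1=\Gamma(z-r-\Theta(u)),\qquad g_2=u^2-1.$$
Assumption 1′ holds for every $C^1$ function $\Theta$. We prescribe $\Theta$ and $\Theta'$ at the iterates as the run proceeds, starting from $(-\beta_1^{k_0},0)$. Here $o(1)$ refers to $k_0\to\infty$.

Suppose that at iteration $k$ we have $c=\delta^k$, $u\le-\beta_1^k$ and $x=o(1)$. Choose $U\in(\beta a_k/2,a_k/2]$ so that $t^*=\sqrt\beta\,|u|/U$ is a power of $\beta$. Since $U^2=o(c)$, there is $\pi_k\in(0,2U/c)$ such that
$$\sigma U=\pi_k(c-\sigma Z),\qquad\text{where }Z=r-z+\pi_kU=r+o(1).$$
Prescribe $\Theta(u)=0$ and $\Theta'(u)=\pi_k$. Then $d^0=(U,Z)$, with $\lambda^1=c-\sigma Z$ and the other constraints slack. We have $\|d^0\|\le a_k$. By (7) and $U\to\infty$, we also have $d=d^0+o(1)$. Since $g_2(x+d)\ge U^2/2$ and $\|\nabla g_2(x)\|\le1$, Step 1(iv) sets $\tilde d=0$.

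For $t\ge t^*/\beta$, the first coordinate of $x+td$ is at least $\beta_1tU\ge\beta_1^{k+1}$. By (15), $\Psi$ exceeds $t$ there, while $z$ has grown by less than $t$. So $\phi_c$ has increased, and these steps are rejected. The step $t^*$ stays in the region $u<0$, where $\phi_c$ is affine, and is accepted. It gives
$$u_+=(2\beta_1+o(1))u,\qquad0<z_+-z\le|u|.$$
Finally, $c+\bar\mu=\sigma Z\in(0,\gamma)$, so $c_+=\delta c$.

The hypotheses therefore persist. The $u_k$ tend to $0$ geometrically, and $z_k$ converges to a point near $0$. To realize the prescribed data, put
$$\Theta(u)=\sum_k\pi_k(u-u_k)\,\chi\big((u-u_k)/r_k\big),$$
with $r_k>0$ so small that the supports are disjoint. This function is $C^1$ because $\pi_k\to0$. □

We now turn to smooth problems, where the estimate of Lemma 3.2 has to be attained at every iteration. For $x=(u,y,z)$, take
$$\begin{gathered}f_0=y,\qquad f_1=z-1,\qquad g_1=u^2-y,\qquad g_2=y-1,\\ g_3=\Gamma\big(z-r-u\Theta(z)\big),\qquad g_\pm=\Gamma\big(-z-r\pm u\,\omega(z)\big).\end{gathered} \tag{16}$$
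Here $\omega$ is a nonincreasing $C^\infty$ function that is positive for $z<0$ and zero for $z\ge0$. All its derivatives vanish at $0$. Assumption 1′ holds for every choice of $\omega$ and $\Theta$, and the only KKT point of (P) is $(0,0,1)$.

The linearizations of $g_3$ and $g_\pm$ form a wedge of length about $1/\omega(z)$, and a very small $\Theta$ sends $d^0$ to its tip. At the tip, Step 1(ii) can gain very little slack. The curvature of $g_1$ then forces a very short step.

To make this precise, put $B=4/(\eta r^{\tau+1})$, choose $A>0$ with $B(A+B)\le\beta^2A^2/2$, and let $D=A+B$. These constants do not depend on $\omega$ or $\Theta$. Write $w=\omega(z)$ and $s=y-u^2$. Let $e=-1$ if $u>0$, and $e=+1$ otherwise.

LEMMA 4.4. *Given $\omega$, the following holds for all $z<0$ close enough to $0$. Suppose that $H=\sigma I$ with $0<\sigma\le1$, that $c\ge w^{-3}$, and that*
$$|u|\le w,\qquad0\le s\le A^2w^{2q-2}, \tag{17}$$
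$$\Theta(z)=e/(cw),\qquad\Theta'(z)=0. \tag{18}$$
*Then $\|d^0\|\le1/w$. The point $x_+$ does not depend on any other values of $\Theta$. It satisfies (17) with $w_+=\omega(z_+)$, and*
$$z_+<0,\qquad w^{q+2}\le z_+-z\le Dw^q. \tag{19}$$
*If moreover $|\Theta(z_+)|\le1$ and $\Theta'(z_+)=0$, then $|c+\bar\mu|<\gamma$.*

*Proof.* Asymptotic notation refers to $z\uparrow0$, uniformly under the hypotheses. Near $x$, each $\Gamma$ in (16) acts as the identity. Also $|\Theta(z)|\le w^2$.

*The SQP direction.* Let $(U,Y,Z)$ solve $\ell_{g_1}=\ell_{g_3}=\ell_{g_e}=0$. These equations give
$$Z=r+o(1),\qquad ewU=2r+o(1),\qquad Y=2uU-s\in[-\tfrac12-o(1),\,0].$$
The other three linearized constraints are slack at this point. The stationarity equations are
$$\begin{gathered}\lambda^1=1+\sigma Y,\qquad\sigma U+2u\lambda^1-\Theta(z)\lambda^3+ew\lambda^e=0,\\ \lambda^3-(1-eu\,\omega'(z))\lambda^e=c-\sigma Z.\end{gathered} \tag{20}$$
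Multiply the second equation by $ew$, eliminate $\lambda^3$, and use $1/c\le w^3$. The result is $w^2\lambda^e=1-2r\sigma+o(1)$. Thus the three multipliers are unique and positive, and $\lambda^e\le2w^{-2}$. Hence $d^0=(U,Y,Z)$, and $\|d^0\|=(2r+o(1))/w\le1/w$.

*The tilt.* Let $\bar d=d^1-d^0$. Adding the constraints for $g_3$ and $g_e$ in Step 1(ii) gives
$$2\zeta\le-\langle\nabla g_3(x)+\nabla g_e(x),\bar d\rangle\le2w\|\bar d\|.$$
With (6), this yields $\|\bar d\|\le2w/\eta$ and $\zeta\le2w^2/\eta$.

We claim that $-\ell_{g_1}(d^1)\le4w^2/\eta$. If the constraint for $g_1$ in Step 1(ii) is tight, the left side equals $\zeta$. If it is slack, then the $y$-component $\bar d_y$ is nonpositive. Otherwise a slight decrease of $\bar d_y$ would preserve feasibility and lower the objective. In this case $-\ell_{g_1}(d^1)=\bar d_y-2u\bar d_u\le4w^2/\eta$, which proves the claim.

For a lower bound on $\zeta$, note that $p=(0,\frac12,0)$ satisfies $\ell_h(p)\le-r/2$ for all $h$. The pair $\big((1-w^3)d^0+w^3p,\ rw^3/2\big)$ is feasible in Step 1(ii), with objective value at most $2\eta w^4-rw^3/2$. Hence $\zeta\ge rw^3/4$.

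Write $d=(U',Y',Z')=d^0+O(w)$. The numbers $\|d^0\|$, $\|d^1\|$ and $|U'|$ all lie in $[r/w,1/w]$, so
$$\tfrac12r^\kappa w^{\tau-\kappa}\le\rho\le r^{-\tau}w^{\tau-\kappa}.$$
Put $s'=-\ell_{g_1}(d)=-\rho\,\ell_{g_1}(d^1)$ and $\epsilon=s'/|U'|$. The preceding bounds give
$$\theta w^q\le\epsilon\le Bw^{q-1}. \tag{21}$$

*The step.* We have $g_1(x+d)=U'^2-s'$ and $\|\nabla g_1(x)\|\le2$. Any feasible vector in Step 1(iv) is therefore longer than $d$, so $\tilde d=0$.

The functions $\phi_c$, $f_1$ and $g_2$ are affine, and $g_3$ and $g_\pm$ are negative everywhere. Thus Step 2 selects the first $t$ for which
$$-g_1(x+td)=(1-t)s+ts'-t^2U'^2\ge0.$$
The value $t=1$ is rejected. Let $t$ be the accepted value, and put $\xi=t|U'|$. Acceptance of $t$ and rejection of $t/\beta\le1$ give
$$\beta^2(1-t/\beta)s+\beta\epsilon\xi<\xi^2\le s+\epsilon\xi.$$
It follows that
$$\beta\epsilon<\xi\le\sqrt s+\epsilon\le Dw^{q-1},$$
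$$s_+\le(1-\beta^2)s+\epsilon\xi\le(1-\beta^2/2)A^2w^{2q-2}.$$

Now $z_+-z=\xi Z'/|U'|=(\frac12+o(1))w\xi$. Together with (21) and $w=o(|z|)$, this proves (19). Since $|\omega'|\le1$ near $0$, we have $0\le w-w_+\le\xi=o(w)$. Therefore $s_+\le A^2w_+^{2q-2}$, and
$$|u_+|=\big||u|-\xi\big|\le\max\{w-\xi,\xi\}\le w_+.$$

*The multiplier estimate.* Since $\nabla f_1=(0,0,1)$,
$$-\bar\mu=\lambda^3-(1-eu_+\omega'(z_+))\lambda^e.$$
Comparison with (20) gives
$$c+\bar\mu=\sigma Z+e\lambda^e\big(u\,\omega'(z)-u_+\omega'(z_+)\big)=\sigma Z+O(w^{q-3}).$$
As $q>4$ and $Z=r+o(1)$, this lies in $(-\gamma,\gamma)$. □

It remains to make $\omega$ decrease so slowly that the safeguard never intervenes.

PROPOSITION 4.5. *If the integral in (3) converges, there are $C^\infty$ functions $\omega$ and $\Theta$ for which (16) has a failing run, with $H_k$ as in (14) and $x_k\to(0,0,0)$.*

*Proof.* By the integral test and $q>1$, we have $\sum_ka_k^{-q}<\infty$. For $i\ge1$, let $n_i$ be the first $k\ge1$ with $a_k\ge2^{i+1}$. Then $n_i\to\infty$. Since $a_k<2^{i+2}$ for $k<n_{i+1}$, the numbers
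$$L_i=D(n_{i+1}-n_i)2^{-qi}+i^{-2}$$
have a finite sum. Put $\bar z_i=-\sum_{j\ge i}L_j$.

On $[\bar z_i,\bar z_{i+1}]$, let $\omega$ fall from $2^{-i}$ to $2^{-i-1}$ along a rescaled copy of one fixed smooth monotone profile that is constant near its ends. Set $\omega=1/2$ to the left of $\bar z_1$, and $\omega=0$ on $[0,\infty)$. On the $i$th interval, the derivative of order $l$ is $O(2^{-i}i^{2l})$. Hence $\omega$ is $C^\infty$.

Take $i_0$ so large that Lemma 4.4 applies on $[\bar z_{i_0},0)$ and that $z\mapsto z+D\omega(z)^q$ is increasing there. Start at $k_0=n_{i_0}$ from $(0,0,\bar z_{i_0})$, which satisfies (17). Generate the points $x_k$ by Steps 1 and 2, using $c_k=\delta^k$ and the data (18).

We verify by induction that the lemma applies at every iteration and that, for $i\ge i_0$,
$$z_k\le\bar z_i+D(k-n_i)2^{-qi}\le\bar z_{i+1}\qquad(n_i\le k\le n_{i+1}). \tag{22}$$
If (22) holds at $k$, then
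$$1/w_k\le2^{i+1}\le a_k\le k\log\delta. \tag{23}$$
For large $i_0$, this gives $c_k\ge w_k^{-3}$. The lemma therefore applies and reproduces (17). Estimate (22) at $k+1$ follows from (19), the monotonicity of $z+D\omega(z)^q$, and the bound $\omega\le2^{-i}$ to the right of $\bar z_i$.

By (19) and (23), $z_{k+1}-z_k\ge3r_k$, where $r_k=\frac13(k\log\delta)^{-q-2}$. Define
$$\Theta(z)=\sum_{k\ge k_0}\frac{e_k}{c_kw_k}\,\chi\Big(\frac{z-z_k}{r_k}\Big).$$
The supports are disjoint, so (18) holds at every $z_k$. The coefficients decay exponentially and the radii only polynomially. Thus the series converges uniformly with all its derivatives, and $\Theta$ is $C^\infty$.

For this $\Theta$, Lemma 4.4 and (23) give $\|d_k^0\|\le a_k$ and $|c_k+\bar\mu_k|<\gamma$. Moreover, $\gamma-\bar\mu_k\le c_k+2\gamma\le\delta c_k$ when $i_0$ is large. Step 3 therefore sets $c_{k+1}=\delta c_k$, and the sequence we have constructed is a run of Algorithm 1. Finally, (19) forces $z_k\to0$, and (17) then gives $x_k\to(0,0,0)$, where $f_1=-1$. □

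Our main result now follows.

THEOREM 4.6. *Let $a$ be nondecreasing, let $b(c)/c$ be nonincreasing, and let $q=4+\tau-\kappa$.*

*(i) The pair $(a,b)$ is safe for problems with locally Lipschitz gradients if and only if $b(c)/c\to0$ and (3) holds. The same is true for $C^\infty$ problems.*

*(ii) The pair $(a,b)$ is safe for $C^1$ problems if and only if $b(c)/c\to0$ and $a$ is bounded.*

*Both statements remain true if Assumption 1 is replaced by Assumption 1′ in the definition of safety.*

*Proof.* Sufficiency is Lemma 3.3. Proposition 4.2 shows that the condition on $b$ is necessary. Propositions 4.5 and 4.3 do the same for the conditions on $a$ in (i) and (ii), respectively. □

REMARK 4.1. Take $\kappa=2.1$, $\tau=2.5$, and the test
$$\max\{\|d^0\|,\|Hd^0\|\}\le M\big(\log(2+c)\big)^s,\qquad s\ge0.$$
It is safe for smooth problems exactly when $s\le5/22$. For larger $s$, failure occurs with $H_k=I$.

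REMARK 4.2. The failure on (16) is due to the update rule alone. There $f_0\ge0$ on $\tilde\Omega$, so (11) holds with $0$ in place of $\min_Sf_0$ and shows that every run is bounded. By Theorem 3.4 and Remark 3.1, the algorithm with $H_k=I$ and test (1), or any test that is safe for smooth problems, solves this problem from every starting point in $\tilde\Omega$.

## 5 CONCLUSION

The run-away anticipated by Lawrence and Tits does occur, even with quadratic data and $H_k=I$, and it can carry the iterates to an infeasible, nonstationary point. Their safeguard is nevertheless far more restrictive than necessary. For regular smooth problems with bounded iterates, the bound on $\|Hd^0\|$ can be relaxed from $O(1/c)$ to $o(c)$, and it can be dropped if $\|H_k\|=O(c_k)$. The bound on $\|d^0\|$ can grow as fast as (3) permits, and no faster. No safe test of the form (2) removes the need to assume bounded iterates: in the example of Section 1, replace $8$ by any number greater than $c_0+a(c_0)$.

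The exponent $q=2+2+(\tau-\kappa)$ belongs to the search arc studied here. Its three terms come from the curvature of the constraints, the slack available to $d^1$, and the weight $\rho$. Other arcs may have other thresholds. Our examples use prescribed Hessian estimates and, except in Proposition 4.2, a large initial penalty parameter. We have not determined whether run-away can occur when the $H_k$ are generated by a damped BFGS update.
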